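# Memorization Thresholds for the MMD with Negative Distance Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative MMD flows minimize the maximum mean discrepancy (MMD) to $M$ training samples, and the only minimizer is a copy of the training set. We ask how small the squared MMD can be while the generated samples are still new. For the kernel $K(x,y)=-\|x-y\|$, we prove that keeping distance $t$ from any training set in $\mathbb R^d$ costs a loss of order at least $t/(M\sqrt{\min\{d,\log M\}})$, and that this order is optimal. For $M$ particles, we obtain a matching inequality which bounds the Wasserstein-1 distance by $O(M\log^{3/2}M)$ times the loss in every dimension. For $M\approx d^\gamma$ random points on the sphere with non-integer $\gamma$, we determine the exact limiting trade-off between the loss and the largest correlation with a training sample. The first $\lceil\gamma\rceil$ moments of the sampling noise can be fitted for free, and an optimal way to go further is to superpose a few training samples. For $1<\gamma<2$, memorization becomes unavoidable exactly below $3/8$ of the loss of the data distribution. An early-stopped implicit MMD flow attains this threshold.

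## 1 Introduction

Gradient flows of the MMD move a cloud of particles towards a target measure (Arbel et al., 2019). For the negative distance kernel, the MMD is the energy distance (Székely & Rizzo, 2013). Hertrich et al. (2024) used slicing and sorting to make its flow fast enough for image generation. The long-time behavior of such flows has since been studied by Chizat et al. (2026) and Rosenzweig et al. (2026).

In generative modelling, however, the target is the empirical measure of the training samples, so a flow which reaches it has memorized them. Hertrich et al. (2024) observe this: their particles reproduce training images with a mean PSNR of 82.29, while their networks generate visibly different images. The true data distribution has a loss of order $1/M$, and somewhere between this level and zero, new samples become impossible. Theorem 2 of their paper bounds the Wasserstein-1 distance by the power $1/(d+1)$ of the MMD, but this is informative only for losses exponentially small in $d$. We therefore ask:

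*How small can the MMD to the training set be if the generated samples have to stay away from the training samples?*

**Contributions.** We show that the range of losses between generalization and memorization is narrow in every dimension.

- For arbitrary data and arbitrary models, we find the worst-case threshold up to a universal constant (Theorems 1 and 3). It lies only a factor $\sqrt{\min\{d,\log M\}}$ below the level $1/M$.
- For $M$ particles, a small loss forces a one-to-one matching with the training samples (Theorem 2). The bound is linear in the loss and needs no assumption on separation or support.
- For uniform data on a high-dimensional sphere, we compute the threshold with its exact constant, for every admissible correlation and every fraction of copies (Theorem 4). The implicit Euler scheme for the MMD flow, started in the uniform distribution, reaches this threshold before it memorizes (Corollary 6).

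**Related Work.** Bounds of Wasserstein distances by MMDs are studied by Vayer & Gribonval (2023) and Modeste & Dombry (2024). The quantization rates of Colasanto et al. (2026) show that the exponent must depend on the dimension if the constant may not depend on the number of points. Niles-Weed & Shkrob (2026) prove a linear bound by the sliced Wasserstein distance for discrete targets, provided that the optimal plan sends each point to a nearest atom. The closest precursor of Section 2 is the sharp eigenvalue bound for Euclidean distance matrices by Ball (1992), see also Alexander (1991). It gives Theorem 1 with the factor $\sqrt d$ when all particles and training samples are mutually $t$-separated. Our proofs combine slicing with the random partitions of Charikar et al. (1998), tree matchings (Indyk & Thaper, 2003), random projections (Johnson & Lindenstrauss, 1984) and rounding in the spirit of Beck & Fiala (1981).

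Memorization is commonly measured by distances to the training set (Meehan et al., 2020; Chen & Slepčev, 2026). Its time scale has been analyzed for diffusion models (Bonnaire et al., 2025). Our lower bounds hold for all models at once. Ghorbani et al. (2021) found staircases at polynomial sample sizes in kernel regression, including the gain of one degree by tangent features. For Theorem 4, we borrow the splitting into large and small correlations from Adamczak et al. (2010) and the linearized transport map from Ambrosio et al. (2019). We are not aware of an earlier exact trade-off between MMD and memorization.

**Outline of the Paper.** Section 2 treats arbitrary data and Section 3 random data. Section 4 applies the result to early stopping, and Section 5 concludes. All proofs are in the appendices.

## 2 Memorization for Arbitrary Training Data

Let $\mathcal P_p(\mathbb R^d)$ be the set of probability measures with finite $p$-th moment and $\mathcal W_p$ the Wasserstein distance. For a signed measure $\eta$ of total mass zero and $\mu,\nu\in\mathcal P_1(\mathbb R^d)$, we set
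$$
\mathcal E(\eta):=-\frac12\iint\|x-y\|\,\mathrm d\eta(x)\,\mathrm d\eta(y),\qquad \mathcal D^2(\mu,\nu):=\mathcal E(\mu-\nu).
$$
The quadratic form $\mathcal E$ is nonnegative. Given training samples $y_1,\dots,y_M\in\mathbb R^d$ with $\nu_M:=\frac1M\sum_i\delta_{y_i}$, we call $\mathcal D^2(\mu,\nu_M)$ the *loss* of $\mu$. Further, let
$$
\mathcal N_t:=\{x\in\mathbb R^d:\|x-y_i\|>t\text{ for all }i\},\qquad \kappa:=\sqrt{\min\{d,\log(eM)\}}.
$$
Thus $\mu(\mathcal N_t)$ is the probability that a generated sample is new at resolution $t$. In this section and in Appendices A and B, the letter $C$ denotes universal constants.

**Theorem 1** (Small MMD Forces Memorization). *For all $y_1,\dots,y_M\in\mathbb R^d$, $\mu\in\mathcal P_1(\mathbb R^d)$ and $t>0$, we have*
$$
\mu(\mathcal N_t)^2\le C\,\frac{\kappa M}{t}\,\mathcal D^2(\mu,\nu_M).
$$

To interpret this, let the $y_i$ be independent samples from $\nu$ and $\Delta:=\mathbb E\|y_1-y_2\|$. The ideal model $\mu=\nu$ has expected loss $\Delta/(2M)$. A model with loss $\varepsilon^3\Delta/(\kappa M)$ already places all but a fraction $C\varepsilon$ of its samples within distance $\varepsilon\Delta$ of the training set.

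The experiments of Hertrich et al. (2024) use as many particles as training samples. In this case, the square on the left-hand side disappears and the copying is one-to-one.

**Theorem 2** (Matching Inequality). *Let $\mu=\frac1M\sum_{i=1}^M\delta_{x_i}$. Then there is a transport plan $\pi$ between $\mu$ and $\nu_M$ with*
$$
\pi\big(\{(x,y):\|x-y\|>t\}\big)\le C\,\frac{\kappa M}{t}\,\mathcal D^2(\mu,\nu_M)\quad\text{for all }t>0. \tag{1}
$$
*Moreover,*
$$
\mathcal W_1(\mu,\nu_M)\le C\,\kappa\log(eM)\,M\,\mathcal D^2(\mu,\nu_M). \tag{2}
$$

Both theorems are proved in Appendix A. The factor $\kappa$ cannot be improved, as we show in Appendix B.

**Theorem 3** (Optimality). *For all $d,M\in\mathbb N$, $t>0$ and integers $\sqrt M\le n\le M$, there are training samples and a measure $\mu=\frac1M\sum_{i=1}^M\delta_{x_i}$ on $\mathbb R^d$ with*
$$
\mu(\mathcal N_t)=\frac nM,\qquad \mathcal D^2(\mu,\nu_M)\le C\,\frac{t}{\kappa M}\cdot\frac nM .
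$$

Hence (1) is optimal, and (2) is optimal up to the factor $\log(eM)$. For $n=M$, the mixtures $\beta\mu+(1-\beta)\nu_M$ show that Theorem 1 is optimal for every value $\beta$ of the new mass.

## 3 Exact Threshold for Random Training Data

Now let $y_1,\dots,y_M$ be independent samples from the uniform distribution $\mathcal U$ on $\mathbb S^{d-1}$, where
$$
d\to\infty,\qquad \frac{\log M}{\log d}\to\gamma\in(0,\infty)\setminus\mathbb N,\qquad k:=\lceil\gamma\rceil. \tag{3}
$$
A fresh sample from $\mathcal U$ is almost orthogonal to all training samples. We therefore measure copying by correlation and set, for $q\in(0,1]$,
$$
\mathcal A_q:=\{x\in\mathbb R^d:|\langle x,y_i\rangle|\le q\|x\|\text{ for all }i\}.
$$
For $\eta$ supported on the sphere, the binomial series of $\sqrt{2-2\langle x,y\rangle}$ gives
$$
\mathcal E(\eta)=\sum_{j\ge1}a_j\Big\|\int x^{\otimes j}\,\mathrm d\eta\Big\|^2,\qquad a_j:=\frac{\binom{2j}{j}}{\sqrt2\,4^j(2j-1)},\qquad \bar a_k:=\sum_{j>k}a_j=\frac{\binom{2k}{k}}{\sqrt2\,4^k}. \tag{4}
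$$
Here tensors carry the Euclidean norm. The data distribution $\mathcal U$ has expected loss $(\bar a_0+o(1))/M$. Finally, for $j\ge2$, let
$$
\psi_j(q):=\max\Big\{\sum_l|u_l|^j:\ \sum_lu_l^2\le1,\ |u_l|\le q\Big\}=nq^j+(1-nq^2)^{j/2},\qquad n=\lfloor q^{-2}\rfloor. \tag{5}
$$
By convexity in the variables $u_l^2$, the same unit vector $(q,\dots,q,\sqrt{1-nq^2})$ attains the maximum for all $j$.

**Theorem 4** (Trade-Off between Loss and Memorization). *Assume (3) and let $q\in(0,1)$, $\beta\in[0,1]$. Then, in probability,*
$$
M\inf\big\{\mathcal D^2(\mu,\nu_M):\ \mu\in\mathcal P_1(\mathbb R^d),\ \mu(\mathcal A_q)\ge\beta\big\}\ \longrightarrow\ \beta^2\,\Theta_k(q),
$$
*where*
$$
\Theta_k(q):=\sum_{j>k}a_j\big(1-\psi_j(q)\big)^2.
$$

The proof in Appendix C constructs asymptotically optimal models. Besides a fraction $1-\beta$ of exact copies, they mainly generate superpositions $\sum_lu_ly_{i_l}$ of randomly chosen training samples, with weights close to those in (5). An arbitrarily small additional part, made of slightly displaced uniform samples, fits the first $k$ moments.

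For $k\ge2$, we have $\Theta_k(q)\to\bar a_k$ as $q\to0$. So if the loss is at most $(\bar a_k-\varepsilon)/M$, a non-vanishing fraction of the samples has a non-vanishing correlation with some training sample. The table lists the threshold $\Theta_k(q)/\bar a_0$ relative to the loss of the data distribution. For orientation, the sizes $d=784$ and $M=20000$ used by Hertrich et al. (2024) for MNIST correspond to $\gamma\approx1.49$.

| | $q\to0$ | $q=1/2$ | $q=1/\sqrt2$ | $q=0.9$ |
|---|---|---|---|---|
| $1<\gamma<2$ | $3/8$ | 0.300 | 0.251 | 0.183 |
| $2<\gamma<3$ | $5/16$ | 0.285 | 0.245 | 0.181 |

**Remark 5** (Other Riesz Kernels). Theorem 4 also holds on $\mathcal P_r(\mathbb R^d)$ for $K(x,y)=-\|x-y\|^r$, $r\in(0,2)$, with $a_j=2^{r/2-1}\big|\binom{r/2}{j}\big|$. In the proof, one replaces the weight $s^{-3/2}$ in (11) by a multiple of $s^{-1-r/2}$. For $k\ge2$ and $q\to0$, the relative threshold becomes $\prod_{j=1}^k(1-\frac r{2j})$.

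## 4 Early Stopping of MMD Flows

We discretize the MMD flow by the implicit Euler scheme of Jordan et al. (1998),
$$
\mu^0:=\mathcal U,\qquad \mu^{n+1}\in\operatorname*{argmin}_{\mu\in\mathcal P_2(\mathbb R^d)}\Big\{\mathcal D^2(\mu,\nu_M)+\frac1{2\tau}\mathcal W_2^2(\mu,\mu^n)\Big\}.
$$
Minimizers exist because $\mathcal W_2$-balls are $\mathcal W_1$-compact and the loss is $\mathcal W_1$-continuous. Over a long time interval, the scheme has the smallest loss that is possible without memorization.

**Corollary 6** (Early Stopping Attains the Threshold). *Assume (3) with $\gamma>1$. Let $\tau>0$ and $n\ge1$ depend on $d$ such that $\tau/d^{k-1}\to\infty$ and $n\tau/M\to0$. Then, in probability,*
$$
M\,\mathcal D^2(\mu^n,\nu_M)\to\bar a_k\qquad\text{and}\qquad\mu^n(\mathcal A_q)\to1\quad\text{for every }q\in(0,1).
$$

The proof is in Appendix D.

## 5 Conclusions

**Discussion.** The energy distance is a weak metric in high dimensions, but it controls memorization of a finite training set well. In the worst case, the threshold lies a factor of order $\sqrt{\log M}$ below the sampling level. For polynomially many uniform samples, the factor is an explicit constant.

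**Limitations.** Theorem 4 concerns isotropic data and counts $-y_i$ as a copy of $y_i$. Its constants need not carry over to images. Corollary 6 starts from the data distribution and uses large implicit steps. We have not proved it for the continuous-time or the explicit particle flow.

**Outlook.** We do not know whether the factor $\log(eM)$ in (2) can be removed, even for $d=2$. The exact threshold also remains open for integer $\gamma$ and for models with exactly $M$ equally weighted particles.

## A Proof of Theorems 1 and 2

Let $\eta=\mu-\nu$ and $g(w):=\mathbb E_{\xi\sim\mathcal U}|\hat\eta(w\xi)|^2$. The slicing identity and the one-dimensional Fourier formula (Hertrich et al., 2024, Theorem 1 and Appendix B) give
$$
\mathcal D^2(\mu,\nu)=\frac{c_d}{\pi}\int_0^\infty\frac{g(w)}{w^2}\,\mathrm dw,\qquad c_d=\frac{\sqrt\pi\,\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}=\frac1{\mathbb E|\xi_1|}\ge\sqrt d. \tag{6}
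$$

**Lemma 7** (Domination of Radial Kernels). *Let $p\colon\mathbb R^d\to\mathbb R$ be radial and positive definite with $p(0)=1$ and $1-p(z)\le\lambda\|z\|$. Then*
$$
\int_1^2\iint p\big(s(x-y)\big)\,\mathrm d\eta(x)\,\mathrm d\eta(y)\,\mathrm ds\le12\pi\lambda\,\mathcal D^2(\mu,\nu).
$$

*Proof.* By Bochner's theorem, $p(z)=\mathbb E\cos(\rho\langle\xi,z\rangle)$, where $\rho\ge0$ is independent of $\xi\sim\mathcal U$. Averaging the assumption over a centered Gaussian $z$ with covariance $w^{-2}I$ gives $\mathbb E[1-e^{-\rho^2/(2w^2)}]\le\lambda\sqrt d/w$. Hence $\mathbb P(\rho\ge w)\le3\lambda\sqrt d/w$. Since $g(0)=0$, the left-hand side of the claim equals
$$
\mathbb E\int_1^2g(s\rho)\,\mathrm ds=\int_0^\infty g(w)\,\mathbb E\big[\rho^{-1}1_{\{w/2\le\rho\le w\}}\big]\,\mathrm dw\le12\lambda\sqrt d\int_0^\infty\frac{g(w)}{w^2}\,\mathrm dw.
$$
Now apply (6). ∎

**Lemma 8** (Random Partitions). *For $J\in\mathbb Z$, there are random countable Borel partitions $\mathcal Q_j$, $j\le J$, of $\mathbb R^d$ such that $\mathcal Q_{j-1}$ refines $\mathcal Q_j$, the cells of $\mathcal Q_j$ have diameter at most $2^j$, and*
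$$
\mathbb E\sum_{Q\in\mathcal Q_j}\eta(Q)^2\le48\pi\sqrt d\,2^{-j}\,\mathcal D^2(\mu,\nu).
$$

*Proof.* For each $l\le J$, take an independent Poisson process of unit intensity on $\mathbb R^d\times(0,\infty)$, and read the last coordinate as time. Assign $x$ to the earliest point located in the open ball $B_x$ of radius $2^{l-1}$ around $x$. This defines a partition with cells of diameter at most $2^l$. The volumes of the unit balls in $\mathbb R^{d-1}$ and $\mathbb R^d$ have ratio $d/(2c_d)\le\sqrt d/2$. Thus $x$ and $y$ are separated with probability
$$
\frac{|B_x\triangle B_y|}{|B_x\cup B_y|}\le\frac{2\|x-y\|}{2^{l-1}}\cdot\frac{\sqrt d}{2}.
$$
Let $p_j(x-y)$ be the probability that $x$ and $y$ share a cell in the common refinement of the levels $j,\dots,J$. This function is radial and positive definite, and $1-p_j(z)\le4\sqrt d\,2^{-j}\|z\|$. We obtain $\mathcal Q_j$ by dividing the cells of all these refinements by one independent factor $s$, uniform on $[1,2]$. Then $\mathbb E\sum_Q\eta(Q)^2$ is the left-hand side of Lemma 7 for $p=p_j$. ∎

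We first prove both theorems with $\sqrt d$ in place of $\kappa$. From now on, $\eta=\mu-\nu_M$.

**Arbitrary Measures:** Choose $j=J$ with $2^j\le t<2^{j+1}$. At most $M$ cells of $\mathcal Q_j$ contain a training sample. Their union $U$ is disjoint from $\mathcal N_t$, so $-\eta(U)\ge\mu(\mathcal N_t)$. The Cauchy–Schwarz inequality gives $\mu(\mathcal N_t)^2\le M\sum_Q\eta(Q)^2$, and we take expectations.

**Particles:** Choose $2^J$ larger than all distances $\|x_i-y_l\|$, and $2^{j_0}\le2^J$ smaller than all positive ones. For $j=j_0,\dots,J$, match within each cell of $\mathcal Q_j$ as many still unmatched particles and training samples as possible. Match the rest arbitrarily. Since $M\eta(Q)$ is an integer, the number of particles unmatched after level $j$ is
$$
\frac12\sum_{Q\in\mathcal Q_j}|M\eta(Q)|\le\frac{M^2}2\sum_{Q\in\mathcal Q_j}\eta(Q)^2.
$$
Let $n(t)$ count the matched pairs at distance greater than $t$. It vanishes for $t\ge2^J$ and equals $n(2^{j_0})$ for $t<2^{j_0}$. Hence Lemma 8 gives
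$$
\mathbb E\,n(t)\le A/t\quad\text{for all }t>0,\qquad A:=48\pi\sqrt d\,M^2\mathcal D^2(\mu,\nu_M).
$$
The expectation of the random matching is a plan satisfying (1). Moreover, $n(2A)=0$ with probability at least $1/2$, and
$$
\mathbb E\int_0^{2A}n(t)\,\mathrm dt\le\int_0^{2A}\min\{M,A/t\}\,\mathrm dt=A(1+\log(2M)).
$$
So some matching has total length at most $2A(1+\log(2M))$, which gives (2).

**Reduction of the Dimension:** Let $m:=\lceil4\log(2M^2)\rceil$, and let $G\in\mathbb R^{m\times d}$ have independent centered Gaussian entries of variance $1/m$. Since $\mathbb E\|Gz\|=\|z\|\,\mathbb E\|Ge_1\|$ and $\mathbb E\|Ge_1\|\le1$, we have
$$
\mathbb E\,\mathcal D^2(G_\#\mu,G_\#\nu_M)\le\mathcal D^2(\mu,\nu_M).
$$
For $z\ne0$, the Chernoff bound gives $\mathbb P(\|Gz\|\le\|z\|/2)\le(e^{3/4}/4)^{m/2}\le1/(2M^2)$.

Thus, for $x\in\mathcal N_t$, the point $Gx$ has distance greater than $t/2$ from all $Gy_i$ with probability at least $1/2$. The bound for arbitrary measures in $\mathbb R^m$ and Jensen's inequality yield Theorem 1 with the factor $\sqrt m$.

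For Theorem 2, with probability at least $1/2$, none of the $M^2$ distances $\|x_i-y_l\|$ shrinks by more than a factor 2. Some $G$ with this property increases the loss by at most a factor 2. We use the random matching constructed for the projected points. Since $m\le C\log(eM)$, both theorems follow. ∎

## B Proof of Theorem 3

By scaling, we may assume $t=1$.

**One Block:** Let $m\ge m_0$ for a large universal $m_0$, and set $b:=\lfloor e^{m/20}\rfloor$. Two independent uniform unit vectors in $\mathbb R^m$ have inner product at least $1/2$ with probability at most $e^{-m/8}$. By the union bound, there are $z_1,\dots,z_{2b}\in\mathbb S^{m-1}$ with pairwise distances greater than 1. For $s\in\mathbb R^{2b}$, write $\eta_s:=\sum_is_i\delta_{z_i}$. We construct signs $\tilde s\in\{\pm1\}^{2b}$ with
$$
\sum_i\tilde s_i=0,\qquad\mathcal E(\eta_{\tilde s})\le Cb/\sqrt m. \tag{7}
$$

Let $\ell:=\lfloor m/1000\rfloor$, and let $V$ be the space of all $s$ for which $\eta_s$ annihilates the polynomials of degree at most $\ell$. Its codimension is at most $r:=\binom{m+\ell}{\ell}\le e^{m/80}$. The matrix
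$$
H_{il}:=\sum_{j>\ell}a_j\langle z_i,z_l\rangle^j
$$
is positive semidefinite with diagonal entries $\bar a_\ell\le C/\sqrt m$. By (4), $\mathcal E(\eta_s)=s^{\mathsf T}Hs$ on $V$.

Let $s$ maximize $2\bar a_\ell\|s\|^2-s^{\mathsf T}Hs$ over $V\cap[-1,1]^{2b}$. Comparison with $0$ gives $\mathcal E(\eta_s)\le4\bar a_\ell b$. Put $I:=\{i:|s_i|<1\}$. The vectors $u\in V$ supported on $I$ form a space of dimension at least $|I|-r$. On this space, the second-order optimality condition gives $u^{\mathsf T}Hu\ge2\bar a_\ell\|u\|^2$. Taking the trace of the $I\times I$ block of $H$, we obtain $2\bar a_\ell(|I|-r)\le\bar a_\ell|I|$, that is, $|I|\le2r$.

Since $\sum_is_i=0$, at most $b$ entries equal $1$ and at most $b$ equal $-1$. We can therefore replace the entries in $I$ by signs such that the resulting vector $\tilde s$ has sum zero. Then $\mathcal E(\eta_{\tilde s-s})\le\|\tilde s-s\|_1^2\le16r^2$. Consequently, $\mathcal E(\eta_{\tilde s})\le8\bar a_\ell b+32r^2$, which proves (7). We take the points with positive sign as particles and the others as training samples.

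**Several Blocks:** Put $m:=\min\{d,\lfloor10\log n\rfloor\}$. Since $n\ge\sqrt M$, we have $\kappa^2\le C(m+1)$. If $m\ge m_0$, we form $n$ particles and $n$ training samples from $\lfloor n/b\rfloor$ blocks and fewer than $b\le\sqrt n$ single pairs at distance 2. If $m<m_0$, we use $n$ single pairs.

Translate all these pieces far apart. Each has total mass zero, and
$$
\|h+x-y\|=\|h\|+\langle h/\|h\|,x-y\rangle+O(1/\|h\|)
$$
for bounded $x,y$. So the mixed terms in $\mathcal E$ become arbitrarily small, and the total energy is at most $Cn/\kappa$. Finally, place the remaining $M-n$ particles and training samples on an existing training sample. Then $\mu(\mathcal N_1)=n/M$ and $M^2\mathcal D^2(\mu,\nu_M)\le Cn/\kappa$. ∎

## C Proof of Theorem 4

Constants may now depend on all fixed parameters, but not on $d$. For a unit vector $z$ and $y\sim\mathcal U$, we use two standard facts: $\mathbb P(|\langle z,y\rangle|\ge u)\le2e^{-du^2/2}$, and the even moments of $\sqrt d\langle z,y\rangle$ are bounded by those of a standard Gaussian. In particular, with probability tending to one,
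$$
\max_{i\ne l}|\langle y_i,y_l\rangle|\le d^{-1/3}. \tag{8}
$$
For $j\ge1$ and a probability measure $\mu$ on the sphere, set
$$
T_j(\mu):=\int x^{\otimes j}\,\mathrm d(\mu-\mathcal U),\qquad S_j:=T_j(\nu_M),\qquad m_j:=\mathbb E\langle z,y\rangle^j.
$$
Then $0\le m_j\to0$ and
$$
\langle T_j(\mu),T_j(\mu')\rangle=\iint\big(\langle x,x'\rangle^j-m_j\big)\,\mathrm d\mu(x)\,\mathrm d\mu'(x'). \tag{9}
$$
The variables $\langle y_i,y_l\rangle$, $i<l$, are pairwise independent. Hence $M\|S_j\|^2$ has mean $1-m_j$ and variance at most $2m_{2j}$, so that
$$
M\|S_j\|^2\to1\quad\text{in probability.} \tag{10}
$$

### C.1 Lower Bound

For $z\in\mathbb S^{d-1}$, let
$$
h_j(z):=M\langle S_j,z^{\otimes j}\rangle=\sum_{i=1}^M\big(\langle z,y_i\rangle^j-m_j\big).
$$

**Lemma 9** (High Moments Require Large Correlations). *For $j>k$ and $q\in(0,1]$, we have*
$$
\sup_{z\in\mathbb S^{d-1}\cap\mathcal A_q}|h_j(z)|\le\psi_j(q)+o(1)\quad\text{in probability.}
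$$

*Proof.* By (3), $M\le d^{j-1-\delta}$ for some $\delta>0$ and large $d$. If $j=2$, then $M=o(d)$. The operator norm of $(y_1,\dots,y_M)$ then tends to 1, by the singular value bounds for tall Gaussian matrices (Vershynin, 2018, Theorem 4.6.1) and normalization of the columns. Since $Mm_2=M/d\to0$ and $\psi_2=1$, the claim follows.

Let $j\ge3$ and $\epsilon:=(\log d)^{-2}$. Define $\varphi(u):=\big(\max\{-\epsilon,\min\{u,\epsilon\}\}\big)^j$. For large $d$, this function is 1-Lipschitz, and $|\varphi(u)|\le\min\{\epsilon u^2,|u|^j\}$. Fix $z$, and put $u_i:=\langle z,y_i\rangle$ and $\lambda:=\pm d/(8\epsilon)$. From $e^x\le1+x+x^2e^{|x|}$, we get
$$
\mathbb Ee^{\lambda\varphi(u_1)}\le1+\lambda\mathbb E\varphi(u_1)+\lambda^2\mathbb E\big[u_1^{2j}e^{du_1^2/8}\big]\le\exp\big(\lambda\mathbb E\varphi(u_1)+C\lambda^2d^{-j}\big).
$$
Since $M\lambda^2d^{-j}=o(d)$, Markov's inequality yields
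$$
\mathbb P\Big(\Big|\sum_i\big(\varphi(u_i)-\mathbb E\varphi(u_i)\big)\Big|>(\log d)^{-1/2}\Big)\le2\exp\big(-\tfrac18d(\log d)^{3/2}+o(d)\big).
$$
The sphere has a $1/(Md)$-net with $e^{O(d\log d)}$ points, and the sum is $M$-Lipschitz in $z$. So the sum tends to zero uniformly in $z$, in probability. Further, $M|\mathbb E\varphi(u_1)-m_j|\le M\,\mathbb P(|u_1|>\epsilon)\to0$ and $|u^j-\varphi(u)|\le|u|^j1_{\{|u|>\epsilon\}}$. Therefore, uniformly in $z$,
$$
|h_j(z)|\le\sum_{i\in I(z)}|u_i|^j+o(1),\qquad I(z):=\{i:|u_i|>\epsilon\}.
$$
On the event (8), Gershgorin's theorem for the Gram matrix gives $\sum_{i\in I}u_i^2\le1+|I|d^{-1/3}$ for all $z$ and all index sets $I$. For large $d$, this rules out a subset of $I(z)$ of size $\lceil2\epsilon^{-2}\rceil$. Hence $\sum_{i\in I(z)}u_i^2\le1+o(1)$. For $z\in\mathcal A_q$, we also have $|u_i|\le q$, so the claim follows from (5) after rescaling the $u_i$ by a factor $1-o(1)$. ∎

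To treat measures which are not supported on the sphere, we use
$$
\|z\|=\frac1{2\sqrt\pi}\int_0^\infty\big(1-e^{-s\|z\|^2}\big)s^{-3/2}\,\mathrm ds
$$
and expand $e^{2s\langle x,y\rangle}$. With $w_s(x):=e^{s(1-\|x\|^2)}$, this gives
$$
\mathcal D^2(\mu,\nu_M)=\sum_{j\ge0}\int_0^\infty\alpha_j(s)\Big\|\int w_s(x)\,x^{\otimes j}\,\mathrm d(\nu_M-\mu)\Big\|^2\mathrm ds,\qquad\alpha_j(s):=\frac{(2s)^je^{-2s}}{4\sqrt\pi\,j!}\,s^{-3/2}, \tag{11}
$$
where $\int_0^\infty\alpha_j=a_j$ for $j\ge1$.

By the subsequence criterion for convergence in probability, we may assume that (10) and Lemma 9, for the given $q$ and for $q=1$, hold almost surely for all $j>k$. Fix such a realization. It suffices to consider sequences $\mu=\mu_d$ with $\mu(\mathcal A_q)\ge\beta$ and bounded $M\mathcal D^2(\mu,\nu_M)$.

The term $j=0$ of (11) shows that the Laplace transforms $\int e^{-s\|x\|^2}\mathrm d\mu$ converge to $e^{-s}$ in $L^2_{\rm loc}(0,\infty)$. By monotonicity, they converge pointwise. Thus the law of $\|x\|$ under $\mu$ converges weakly to $\delta_1$. It follows that $\int\big|w_s(x)\|x\|^j-1\big|\,\mathrm d\mu\to0$ for fixed $s$ and $j$.

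Now let $j>k$. By (9), $\int h_j\,\mathrm d\nu_M=M\|S_j\|^2$. By Lemma 9, $|h_j|\le1+o(1)$ on the sphere and $h_j\le\psi_j(q)+o(1)$ on its intersection with $\mathcal A_q$. Hence
$$
M\Big\langle S_j,\int w_s\,x^{\otimes j}\,\mathrm d(\nu_M-\mu)\Big\rangle=M\|S_j\|^2-\int_{x\ne0}w_s(x)\|x\|^jh_j\Big(\frac x{\|x\|}\Big)\mathrm d\mu\ge\beta\big(1-\psi_j(q)\big)-o(1).
$$
The Cauchy–Schwarz inequality and (10) give
$$
\liminf M\Big\|\int w_s\,x^{\otimes j}\,\mathrm d(\nu_M-\mu)\Big\|^2\ge\beta^2\big(1-\psi_j(q)\big)^2.
$$
Fatou's lemma in (11) now yields $\liminf M\mathcal D^2(\mu,\nu_M)\ge\beta^2\Theta_k(q)$.

### C.2 Upper Bound

We say that data-dependent probability measures $\mu=\mu_d$ on the sphere have the *profile* $(\theta_j)_{j\ge1}$ if
$$
M\,\mathbb E\|T_j(\mu)-\theta_jS_j\|^2\to0\ \text{ for each }j,\qquad\sup_{j,d}M\,\mathbb E\|T_j(\mu)\|^2<\infty.
$$
A mixture of such measures has the corresponding mixture of their profiles. Moreover, (4) and (10) imply
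$$
M\mathcal D^2(\mu,\nu_M)=\sum_{j\ge1}a_jM\|T_j(\mu)-S_j\|^2\ \longrightarrow\ \sum_{j\ge1}a_j(1-\theta_j)^2\quad\text{in probability.} \tag{12}
$$
Indeed, each term converges in probability, and the terms with $j>J$ have total expectation at most $C\bar a_J$.

**Lemma 10** (Superpositions). *Let $u\in\mathbb R^n$ be a fixed unit vector with $\max_l|u_l|<q$. Let $\mu_1$ be the law of*
$$
z_I:=\frac{\sum_lu_ly_{I_l}}{\|\sum_lu_ly_{I_l}\|},
$$
*where $I$ is a uniformly chosen $n$-tuple of distinct indices. Then $\mu_1$ has the profile $\theta_j=\sum_lu_l^j$, and $\mu_1(\mathcal A_q)=1$ with probability tending to one.*

*Proof.* The last claim follows from (8). To compute $\mathbb E\|T_j(\mu_1)\|^2$, we use (9) with two independent tuples $I,I'$.

- If the tuples are disjoint, then $z_I$ and $z_{I'}$ are independent and uniform, so they contribute zero.
- They share two or more indices with probability $O(M^{-2})$.
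- For each pair $(l,l')$, the only coincidence is $I_l=I'_{l'}$ with probability $(1+o(1))/M$. In this case, $\langle z_I,z_{I'}\rangle\to u_lu_{l'}$ in probability.

Hence $M\,\mathbb E\|T_j(\mu_1)\|^2\to\theta_j^2$. The tuples intersect with probability at most $n^2/M$, so this quantity is at most $n^2$ for all $j$. The same count gives $M\,\mathbb E\langle T_j(\mu_1),S_j\rangle\to\theta_j$. Since $M\,\mathbb E\|S_j\|^2\to1$, expanding the square finishes the proof. ∎

**Lemma 11** (Small Displacements). *Let $b_1,\dots,b_k\in\mathbb R$ and $b_j:=0$ for $j>k$. Then there are measures $\mu_2$ with profile $(b_j)$ such that*
$$
\mathbb E\,\mathcal W_2^2(\mu_2,\mathcal U)\le Cd^{k-1}/M,\qquad\mathbb E[1-\mu_2(\mathcal A_q)]\le C/M.
$$

*Proof.* Put $\omega^2:=d^{k-1}/M$. By (3), $\omega\le d^{-\delta}$ for some $\delta>0$ and large $d$.

1. *Construction.* Let $(Y_{lm})_m$ be a real $L^2(\mathcal U)$-orthonormal basis of the spherical harmonics of degree $l$. It has at most $d^l$ elements, and the eigenvalue of the negative Laplacian is $\lambda_l=l(l+d-2)$. With the tangential gradient $\nabla$, define
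$$
v_y(x):=\sum_{l=1}^k\frac{b_l}{\lambda_l}\sum_mY_{lm}(y)\nabla Y_{lm}(x),\qquad v:=\frac1M\sum_{i=1}^Mv_{y_i},\qquad Z(x):=\frac{x+v(x)}{\|x+v(x)\|},
$$
and $\mu_2:=Z_\#\mathcal U$. Since $v(x)\perp x$, we have $\|x+v(x)\|\ge1$ and $\|Z(x)-x\|\le\|v(x)\|$. The construction commutes with rotations, so $\mathbb E\mu_2=\mathcal U$.

2. *Size of the displacement.* The fields $\lambda_l^{-1/2}\nabla Y_{lm}$ are orthonormal, and $\lambda_l\ge d-1$ for $l\ge1$. For $y\sim\mathcal U$ and any square integrable vector field $F$, Bessel's inequality gives
$$
\mathbb E_y\Big|\int\langle F,v_y\rangle\,\mathrm d\mathcal U\Big|^2\le\frac Cd\int\|F\|^2\,\mathrm d\mathcal U. \tag{13}
$$
Further, $\mathbb E_yv_y(x)=0$. By rotation invariance, $\mathbb E_y\|v_y(x)\|^2$ and $\int\|v_y\|^2\mathrm d\mathcal U$ equal the same constant, which is at most $Cd^{k-1}$. A spherical harmonic of degree $l$ satisfies $\|Y\|_{L^p}\le(p-1)^{l/2}\|Y\|_{L^2}$ for $p\ge2$ (Beckner, 1992). We apply this to the coordinates of $y\mapsto v_y(x)$, use the Marcinkiewicz–Zygmund inequality for the sum over $i$, and combine the coordinates by Minkowski's inequality. The result is
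$$
\mathbb E\|v(x)\|^p\le C_p\,\omega^p,\qquad p\ge2. \tag{14}
$$
For $p=2$, this is the Wasserstein bound. Choose an even $J$ such that $\omega^J+d^{-J/2}\le C/M$. If $Z(x)\notin\mathcal A_q$, then $\|v(x)\|>q/2$ or $x\notin\mathcal A_{q/2}$. Therefore,
$$
\mathbb E[1-\mu_2(\mathcal A_q)]\le C\omega^J+2Me^{-dq^2/8}\le C/M.
$$
Also, $|\langle Z(x),Z(x')\rangle|\le|\langle x,x'\rangle|+\|v(x)\|+\|v(x')\|$. By (9) and (14), we obtain $\mathbb E\|T_j(\mu_2)\|^2\le C/M$ uniformly in $j\ge J$. It remains to prove the convergence in the definition of the profile for each fixed $j$.

3. *The linear term.* Let $\Phi(w):=(w/\|w\|)^{\otimes j}$. On $\{\|w\|\ge1\}$, its first two derivatives have operator norms bounded independently of $d$. Write $T_j(\mu_2)=L+R(v)$, where
$$
L:=\int D\Phi(x)v(x)\,\mathrm d\mathcal U,\qquad R(v):=\int\big(\Phi(x+v(x))-\Phi(x)-D\Phi(x)v(x)\big)\,\mathrm d\mathcal U.
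$$
Decompose $\Phi=\sum_{l=0}^j\Phi_l$ on the sphere into harmonics. Green's formula gives $L=\frac1M\sum_i\sum_{l\ge1}b_l\Phi_l(y_i)$, whereas $S_j=\frac1M\sum_i\sum_{l\ge1}\Phi_l(y_i)$. Thus
$$
M\,\mathbb E\|L-b_jS_j\|^2=\sum_{l=1}^{j-1}(b_l-b_j)^2\|\Phi_l\|_{L^2}^2. \tag{15}
$$
We have $\sum_l\|\Phi_l\|^2_{L^2}=1$. Since $\|D\Phi(x)w\|^2=j\|w\|^2$ for $w\perp x$, we also have $\sum_l\lambda_l\|\Phi_l\|^2_{L^2}=j(d-1)$. Subtracting gives
$$
\sum_{l<j}(\lambda_j-\lambda_l)\|\Phi_l\|_{L^2}^2=j(j-1).
$$
As $\lambda_j-\lambda_l\ge d-1$, the right-hand side of (15) is $O(1/d)$.

4. *The remainder.* Both $T_j(\mu_2)$ and $L$ have mean zero, and hence so does $R(v)$. The field $v^{(i)}:=v-v_{y_i}/M$ is independent of $y_i$. The Efron–Stein inequality therefore gives
$$
\mathbb E\|R(v)\|^2\le\sum_{i=1}^M\mathbb E\|R(v)-R(v^{(i)})\|^2.
$$
Taylor's formula in the affine tangent space at $x$, which lies in $\{\|w\|\ge1\}$, yields
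$$
R(v)-R(v^{(i)})=\frac1M\int F_i(x)v_{y_i}(x)\,\mathrm d\mathcal U+e_i,\qquad F_i(x):=D\Phi(x+v^{(i)}(x))-D\Phi(x),
$$
where $\|e_i\|\le CM^{-2}\int\|v_{y_i}\|^2\mathrm d\mathcal U\le C\omega^2/M$. The matrix $F_i(x)$ has $d$ columns and operator norm at most $C\|v^{(i)}(x)\|$. Its squared Frobenius norm is therefore at most $Cd\|v^{(i)}(x)\|^2$. We apply (13) to each row, conditionally on the other samples, and use $\mathbb E\|v^{(i)}(x)\|^2\le C\omega^2$. This gives
$$
\mathbb E\|R(v)-R(v^{(i)})\|^2\le C\omega^2/M^2.
$$
Hence $M\,\mathbb E\|R(v)\|^2\le C\omega^2\to0$. ∎

We can now finish the proof of Theorem 4. Replacing $\mu$ by $\beta\mu+(1-\beta)\nu_M$ multiplies the loss by $\beta^2$, so it suffices to treat $\beta=1$.

Fix $0<q'<q$ and $\varepsilon\in(0,1)$. Take $\mu_1$ from Lemma 10 with the maximizer $u$ of (5) for $q'$. Its profile satisfies $\theta_j=\psi_j(q')$ for $j\ge2$. Take $\mu_2$ from Lemma 11 with $b_j:=(1-(1-\varepsilon)\theta_j)/\varepsilon$ for $j\le k$. The profile of $\mu:=(1-\varepsilon)\mu_1+\varepsilon\mu_2$ equals $1$ for $j\le k$ and $(1-\varepsilon)\psi_j(q')$ for $j>k$. By (12),
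$$
M\mathcal D^2(\mu,\nu_M)\to\sum_{j>k}a_j\big(1-(1-\varepsilon)\psi_j(q')\big)^2\quad\text{in probability.}
$$
The mass of $\mu$ outside $\mathcal A_q$ is $O(1/M)$ in probability. Moving it to an atom of $\mu_1$ changes $\mathcal D$ by at most twice this mass, so the limit is unchanged. With probability tending to one, the new measure is concentrated on $\mathcal A_q$. Letting $\varepsilon\to0$ and $q'\to q$ gives $\Theta_k(q)$ by dominated convergence. ∎

## D Proof of Corollary 6

The loss decreases along the scheme. In the first step, we compare with $\mu_2$ from Lemma 11 for $b_1=\dots=b_k=1$. By (12) and $d^{k-1}/\tau\to0$,
$$
M\mathcal D^2(\mu^n,\nu_M)\le M\mathcal D^2(\mu_2,\nu_M)+\frac M{2\tau}\mathcal W_2^2(\mu_2,\mathcal U)\to\bar a_k\quad\text{in probability.}
$$
Comparing each iterate with its predecessor and summing gives
$$
\mathcal W_2^2(\mu^n,\mathcal U)\le n\sum_{l<n}\mathcal W_2^2(\mu^{l+1},\mu^l)\le2n\tau\,\mathcal D^2(\mathcal U,\nu_M).
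$$
The right-hand side has expectation at most $2n\tau/M\to0$. Every point within distance $q/4$ of $\mathbb S^{d-1}\cap\mathcal A_{q/2}$ belongs to $\mathcal A_q$. Therefore,
$$
\mu^n(\mathcal A_q)\ge1-2Me^{-dq^2/8}-16q^{-2}\,\mathcal W_2^2(\mu^n,\mathcal U)\to1\quad\text{in probability.}
$$
Theorem 4 now gives $M\mathcal D^2(\mu^n,\nu_M)\ge\beta^2\Theta_k(q)-o(1)$ in probability for all $\beta<1$ and $q\in(0,1)$. Since $k\ge2$ and $\psi_j(q)\le q^{j-2}$, this bound tends to $\bar a_k$ as $\beta\to1$ and $q\to0$. ∎
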